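# A One-Step Analysis of Structure Learning in Factored-state MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that an efficient learner for the factors of a transition function yields an efficient reinforcement-learning algorithm, the main theorem of Strehl, Diuk, & Littman (2007). One Bellman step and one supermartingale replace the usual auxiliary MDPs, truncated horizons and blocks of timesteps. The resulting bound is smaller than the original by two logarithmic factors. We also show that the original statement, read literally, is false for learners that can revise their predictions often without abstaining. Our theorem accounts for such revisions. It gives the claimed bound for the unmodified algorithm on dynamic Bayesian networks and decision trees, and for every admissible learner under the now-standard rule of training only at unknown state-action pairs.

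## Introduction

An agent in a Markov decision process (MDP) with $n$ binary state variables cannot afford to visit all $2^n$ states. It need not do so if each variable depends on only a few others. Kearns & Koller (1999) proved this when the dependencies are given. Strehl, Diuk, & Littman (2007), hereafter SDL, treated unknown dependencies. Their algorithm, SLF-Rmax, combines Rmax (Brafman & Tennenholtz 2002) with learners that either predict accurately or abstain. Their main theorem converts a bound on abstentions into a bound on the number of timesteps at which the agent is far from optimal.

SDL derive that theorem from the framework of Strehl, Li, & Littman (2006; see also 2009), which builds on Kearns & Singh (2002) and Kakade (2003). The closest later proofs are those for the more general KWIK-Rmax algorithm (Li 2009; Li et al. 2011; Szita & Szepesvári 2011). The standard argument has four parts:

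1. Introduce an auxiliary MDP and compare it with the agent's model through a simulation lemma.
2. Truncate the horizon.
3. Show that a poor policy is likely to reach an unknown state-action pair within that horizon.
4. Group overlapping time windows so that a concentration inequality applies.

Other work improves the structure learner (Diuk, Li, & Leffler 2009) or bounds regret (Rosenberg & Mansour 2021).

This paper makes two contributions. The first is a proof that uses none of the four parts. We follow a single number: the amount by which the agent overestimates its own value, less a tolerance. Until something is learned, this number grows geometrically in expectation. It is also bounded, so it cannot be large very often. The only probabilistic results we quote are the inequalities of Hoeffding and Ville.

The second contribution is a correction. The framework that SDL invoke requires a bound on the number of value updates, and their definition of an admissible learner does not provide one. We show that their theorem fails for arbitrary learners unless updates are counted or restricted. Their guarantees for their own learner, for dynamic Bayesian networks (DBNs) and for decision trees are true as stated, and we prove them.

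Several ingredients have precedents. One-step recursions for the gap between optimistic and actual value are standard in discounted regret analysis (Liu & Su 2020; He, Zhou, & Gu 2021), where the resulting bounds grow with the length of the run. Discarding small errors by clipping appears in Simchowitz & Jamieson (2019) and in Zhang, Zhou, & Ji (2021), who then unroll over a truncated horizon. Turning a drift condition into an exponential bound is classical (Hajek 1982). Our learner uses SDL's pairwise statistics and changes only how a prediction is read from them. What we add is the combination of Equations 5 and 6 below.

The next two sections fix the notation and the structural assumptions. We then solve the structure-learning problem, analyze SLF-Rmax, and combine the two results. The counterexample comes last, and no other proof depends on it.

## Background

**Definition 1** *A **finite MDP** consists of a finite set of states, a set of $A$ actions, transition probabilities $T(s'|s,a)$, mean rewards $R(s,a)\in[0,1]$, and a discount factor $0\le\gamma<1$.*

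As in SDL, the agent knows $R$ but not $T$, and it follows a single trajectory $s_1,a_1,s_2,a_2,\ldots$. Write
$$H=\frac1{1-\gamma},\qquad Tf(s,a)=\sum_{s'}T(s'|s,a)f(s').$$
The optimal value function takes values in $[0,H]$ and satisfies $V^*(s)=\max_a[R(s,a)+\gamma TV^*(s,a)]$.

Let $E_t$ denote expectation given the history up to $s_t$ and $a_t$. Let $\mathcal A_t$ be the non-stationary policy obtained by continuing the algorithm from time $t$. Its value is
$$W_t=V^{\mathcal A_t}(s_t)=E_t\sum_{j\ge0}\gamma^jR(s_{t+j},a_{t+j})\in[0,H].$$
By the tower property,
$$W_t=R(s_t,a_t)+\gamma E_tW_{t+1}.\tag{1}$$
We call timestep $t$ **bad** if $W_t<V^*(s_t)-\epsilon$.

We use two classical inequalities.

- **Hoeffding (1963).** The mean of $m$ independent Bernoulli($p$) variables differs from $p$ by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$.
- **Ville (1939).** A nonnegative supermartingale $Z_1,Z_2,\ldots$ ever exceeds $\lambda>0$ with probability at most $E[Z_1]/\lambda$.

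### Factored-state MDPs

States are vectors in $\{0,1\}^n$, whose coordinates are called factors. We keep SDL's independence assumption.

**Assumption 1** $T(s'|s,a)=\prod_{i=1}^nP_i(s'(i)|s,a)$.

Suppose that $\hat T(\cdot|s,a)$ is another product distribution, with each bit probability within $\alpha$ of the true one. Sample from both by thresholding the same $n$ independent uniform variables. The two samples differ with probability at most $n\alpha$. Hence
$$|\hat Tf(s,a)-Tf(s,a)|\le n\alpha H\quad\text{for every } f:\{0,1\}^n\to[0,H].\tag{2}$$

## Structural Models

One definition covers both DBNs and decision trees. Fix $1\le k\le n$.

**Definition 2** *A **cell** is a subset of $\{0,1\}^n$ obtained by fixing $k$ bits. A cell is **pure** for a function $P$ if $P$ is constant on it. The function is **$k$-local** if every input lies in a pure cell.*

There are $N=2^k\binom nk\le2n^k$ cells. A function of at most $k$ parent bits is $k$-local, as we see by fixing the parents. So is a decision tree of depth at most $k$, as we see by fixing the bits on the path to the input's leaf. In either case, further bits can be fixed to bring the total to $k$.

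## Structure-Learning Problem

The next two definitions follow SDL.

**Definition 3** *An unknown function $P:\{0,1\}^n\to[0,1]$ belongs to a known class. Before example $t$, the learner holds a prediction $\hat P_t(x)\in[0,1]\cup\{\emptyset\}$ for every $x$. An input $x_t$ is chosen adaptively, and the learner receives it together with a bit $y_t$ that equals 1 with conditional probability $P(x_t)$. The learner **abstains** at step $t$ if $\hat P_t(x_t)=\emptyset$.*

The sequence of examples may be finite. We take $\hat P_1\equiv\emptyset$, which costs at most one abstention.

**Definition 4** *A learner is **admissible**, with learning complexity $\zeta$ polynomial in $1/\epsilon$ and $1/\delta$, if on inputs $(\epsilon,\delta)$ the following hold together with probability at least $1-\delta$:*

1. *Every numerical prediction $\hat P_t(x)$ is within $\epsilon$ of $P(x)$.*
2. *No prediction reverts from a number to $\emptyset$.*
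3. *There are at most $\zeta(\epsilon,\delta)$ abstentions.*

### Min-Max Structure-Learning Algorithm

For each ordered pair of cells $(c,d)$, including $c=d$, keep a list of the first $m$ outputs whose inputs lie in $c\cap d$. When the list is full, let $\mu(c,d)$ be its mean. Predict
$$\hat P(x)=\min_{c\ni x}\ \max_{d\ni x}\ \mu(c,d)$$
if all the lists in this formula are full, and $\emptyset$ otherwise.

**Theorem 1** *With $m=\lceil\ln(2N^2/\delta)/(2\epsilon^2)\rceil$, this learner is admissible for $k$-local functions, with $\zeta(\epsilon,\delta)=N^2m$. Its predictions change only after abstentions.*

**Proof:** An example is stored in some list exactly when the learner abstains on it, and full lists never change. This gives conditions 2 and 3 and the last claim.

If $c$ or $d$ is pure, then $P$ has a constant value $p$ on $c\cap d$. The decision to store a bit is made before the bit is drawn. So the entries of this list are independent Bernoulli($p$) variables, once we pad a list that never fills with fresh ones. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every such mean is within $\epsilon$ of its $p$.

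On this event, suppose that $\hat P(x)\ne\emptyset$, and take a pure cell $c^*\ni x$. Then
$$P(x)-\epsilon\ \le\ \min_{c\ni x}\mu(c,c^*)\ \le\ \hat P(x)\ \le\ \max_{d\ni x}\mu(c^*,d)\ \le\ P(x)+\epsilon.\qquad\square$$

**SDL's learner.** The same event proves SDL's Theorem 1, which concerns functions of one unknown bit out of $n\ge2$. Here $k=1$. For a cell $c\ni x$, call the means $\mu(c,d)$ with $d\ni x$ and $d\ne c$ its row. Their learner looks for a full row whose entries differ by at most $\epsilon_1$, and returns an entry of it, chosen by any fixed rule.

Choose $m$ for accuracy $\epsilon/3$ and set $\epsilon_1=2\epsilon/3$. Every row has an entry involving $c^*$, so the error is at most $\epsilon$. A row that passes the test keeps passing. The row of $c^*$ passes as soon as it is full, so every abstention stores a bit. Predictions change only when a bit is stored. Abstentions and changes therefore each number at most $\zeta=4n^2m=O(n^2\ln(n/\delta)/\epsilon^2)$.

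## The General SLF-Rmax Algorithm

SLF-Rmax keeps one learner $L_{i,a}$ for each function $P_i(1|\cdot,a)$. The **model** at time $t$ is the table of all their current predictions. A pair $(s,a)$ is **known** if none of $L_{1,a},\ldots,L_{n,a}$ predicts $\emptyset$ at $s$. In that case their predictions define a product distribution $\hat T_t(\cdot|s,a)$. The agent solves
$$Q_t(s,a)=\begin{cases}R(s,a)+\gamma\hat T_tV_t(s,a)&\text{if }(s,a)\text{ is known},\\ H&\text{otherwise},\end{cases}\qquad V_t(s)=\max_aQ_t(s,a).\tag{3}$$
By contraction, the solution is unique and takes values in $[0,H]$.

**Algorithm 1** SLF-Rmax

1. Start each learner with accuracy $\alpha=\epsilon(1-\gamma)^2/(3n)$ and failure probability $\delta/(2nA)$.
2. For $t=1,2,\ldots$:
   - Take an action $a_t$ maximizing $Q_t(s_t,\cdot)$, breaking ties by a fixed rule, and observe $s_{t+1}$.
   - For each $i$, give the example $(s_t,s_{t+1}(i))$ to $L_{i,a_t}$.

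We call this the **original** version. The **gated** version executes the last line only when $(s_t,a_t)$ is unknown, following KWIK-Rmax. With the min-max learner the two versions coincide.

SDL omit the constants 3 and 2 in line 1. These constants change a polynomial $\zeta$ by a constant factor. Without them, the theorem below holds with $3\epsilon$ and $2\delta$ in place of $\epsilon$ and $\delta$.

### Theoretical Analysis

**Theorem 2** *Let $0<\epsilon<1/(1-\gamma)$ and $0<\delta<1$. Run either version of SLF-Rmax on a factored-state MDP, using any learner that is admissible for a class containing the functions $P_i(1|\cdot,a)$. Let $C$ be the number of timesteps at which $(s_t,a_t)$ is known and the model nevertheless changes. With probability at least $1-\delta$, the number of bad timesteps is at most*
$$\frac6{\epsilon(1-\gamma)^2}\left(nA\,\zeta\!\left(\frac{\epsilon(1-\gamma)^2}{3n},\frac\delta{2nA}\right)+C+\ln\frac4\delta\right).$$

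In the gated version, $C=0$ for every learner. In the original version, $C=0$ for the min-max learner and $C\le nA\zeta$ for SDL's learner. In all these cases we obtain the bound of SDL's Theorem 2,
$$O\!\left(\frac{nA}{\epsilon(1-\gamma)^2}\,\zeta\!\left(\frac{\epsilon(1-\gamma)^2}{n},\frac\delta{nA}\right)\ln\frac1\delta\,\ln\frac1{\epsilon(1-\gamma)}\right),$$
where, as usual, each logarithm is read as being at least 1. In our bound the last logarithm is absent, and $\ln(1/\delta)$ is additive, as it is in Li (2009).

**Proof:** Put $\beta=\epsilon/3$. Call a model *accurate* if all its numerical predictions are within $\alpha$ of the truth. At a known pair of an accurate model, the error in Equation 2 is at most $(1-\gamma)\beta$.

*Step 1: accurate models are nearly optimistic.* Suppose that the model at time $t$ is accurate. Let $d=\max_s(V^*(s)-V_t(s))$ be attained at $s$, and let $a$ be an optimal action at $s$. If $(s,a)$ is unknown, then $V_t(s)=H$ and $d\le0$. Otherwise,
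$$d\le\gamma TV^*(s,a)-\gamma\hat T_tV_t(s,a)\le\gamma d+(1-\gamma)\beta.$$
In both cases $d\le\beta$, that is,
$$V_t\ge V^*-\beta.\tag{4}$$

*Step 2: overestimates grow until something is learned.* Define $X_t\in[0,1]$ by
$$X_t=\frac{\max\{V_t(s_t)-W_t-\beta,\ 0\}}H$$
if the model at time $t$ is accurate, and $X_t=0$ otherwise. Let $u_t=1$ if $(s_t,a_t)$ is unknown or the models at times $t$ and $t+1$ differ, and let $u_t=0$ otherwise. We claim that
$$X_t\le E_t\max\{\gamma X_{t+1},\,u_t\}.\tag{5}$$
If the model is inaccurate, the left side is 0. If $(s_t,a_t)$ is unknown, the right side is 1. In the remaining case, subtract Equation 1 from Equation 3 and apply Equation 2:
$$V_t(s_t)-W_t-\beta\ \le\ \gamma\,E_t\big[V_t(s_{t+1})-W_{t+1}-\beta\big].$$
The quantity in brackets is always at most $H$. When $u_t=0$, the next model is the same accurate model, so the quantity is at most $HX_{t+1}$. This proves the claim.

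*Step 3: the overestimates have a small sum.* Let
$$Z_t=(2-\gamma X_t)\exp\sum_{j<t}\Big(\frac{X_j}{2H}-u_j\Big).\tag{6}$$
Checking $u_t=0$ and $u_t=1$ shows that $e^{-u_t}(2-\gamma X_{t+1})\le2-\max\{\gamma X_{t+1},u_t\}$. By Equation 5,
$$E_t\big[e^{-u_t}(2-\gamma X_{t+1})\big]\ \le\ 2-X_t\ =\ (2-\gamma X_t)-\frac{X_t}H\ \le\ (2-\gamma X_t)\,e^{-X_t/(2H)}.$$
The last inequality uses $2-\gamma X_t\le2$ and $1-x\le e^{-x}$.

Thus $Z_t$ is a nonnegative supermartingale with $Z_1\le2$. By Ville's inequality, with probability at least $1-\delta/2$ it never exceeds $4/\delta$. Since $2-\gamma X_t\ge1$, taking logarithms on this event gives
$$\sum_tX_t\le2H\Big(\sum_tu_t+\ln\frac4\delta\Big).\tag{7}$$

*Step 4: counting.* Each learner faces an instance of Definition 3. Indeed, by Assumption 1 we may generate the outputs it receives from a separate stream of random numbers. Once the randomness external to that learner and its stream is fixed, its inputs depend only on its own past.

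So, with probability at least $1-\delta/2$, all $nA$ learners meet the conditions of Definition 4. Then every model is accurate. Each step at an unknown pair is an abstention by some learner, so $\sum_tu_t\le nA\zeta+C$. By Equation 4, each bad timestep has $X_t>(\epsilon-2\beta)/H=\beta/H$. Equation 7 therefore allows at most $(2H^2/\beta)(nA\zeta+C+\ln(4/\delta))$ bad timesteps. The two failure probabilities add up to at most $\delta$. $\square$

The proof also applies if $\mathcal A_t$ is taken to be the stationary greedy policy $\pi_t$. In Equation 1 and in the bracket of Step 2, replace $W_{t+1}$ by $V^{\pi_t}(s_{t+1})$. The two are equal when $u_t=0$.

### SLF-Rmax With DBNs and Decision Trees

Combining the two theorems gives SDL's Corollary 1, without its factors $\ln\frac1\delta$ and $\ln\frac1{\epsilon(1-\gamma)}$.

**Corollary 1** *Let $\epsilon$ and $\delta$ be as in Theorem 2. Suppose that the transitions are given by DBNs with at most $k$ parents per factor, or by decision trees of depth at most $k$. With probability at least $1-\delta$, the original SLF-Rmax with the min-max learner has*
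$$O\!\left(\frac{n^{3+2k}Ak\ln(2nA/\delta)}{\epsilon^3(1-\gamma)^6}\right)$$
*bad timesteps. The implied constant is absolute.*

**Proof:** Each $P_i(1|\cdot,a)$ is $k$-local. By Theorem 1 and $N\le2n^k$, we have $C=0$ and
$$\zeta\Big(\alpha,\frac\delta{2nA}\Big)\le4n^{2k}\left\lceil\frac{9n^2}{2\epsilon^2(1-\gamma)^4}\ln\frac{16n^{2k+1}A}\delta\right\rceil.$$
Substitute this into Theorem 2. $\square$

Here the learner can divide its own inputs by 3 and 2, so even those constants require no change to SDL's algorithm. For DBNs, the more elaborate learner of Diuk, Li, & Leffler (2009) improves $n^{2k}$ to $n^k$. The min-max learner does not match that improvement.

## A Counterexample

SDL state their Theorem 2 for the original version, for any learner that is admissible for functions of one bit, and with no term $C$. We show that this statement is false. A learner can lure the agent toward unknown states and declare each one known just before the agent arrives.

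**Shift-Register domain.** Take $\gamma=1/2$, $\epsilon=1/5$ and $\delta=1/10$. There are two actions:

- *Stay* leaves the state unchanged and pays $1/4$.
- *Shift* deletes the first bit, appends a fair random bit, and pays 0.

Every factor has at most one parent, and $V^*\equiv1/2$. A timestep at which the agent shifts has $W_t\le1/4$, so it is bad.

**The learner.** Run the min-max learner with $k=1$, but report its predictions only on a set $D$, and report $\emptyset$ elsewhere. Initially $D$ is empty. After an example with input $x$, add both possible shifts of $x$ to $D$. After the second example whose input lies outside $D$, set $D=\{0,1\}^n$.

The set $D$ only grows, and hiding predictions costs at most two abstentions. This learner is therefore admissible, and the bound that SDL state for it is polynomial in $n$.

**Proposition 1** *For each $n\ge2$, there is a start state from which the original SLF-Rmax with this learner has at least $\ell=\lfloor2^{n/2-1}\rfloor$ bad timesteps with probability at least $1/2$. This holds with or without the constants 3 and 2 in Algorithm 1.*

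**Proof:** By averaging, it suffices to use a uniformly random start state. Draw the appended bits in advance, and let $z_j$ be the state after $j$ shifts. The $z_j$ are consecutive windows in a sequence of fair bits.

For $i<j$, the last $n-1$ bits of $z_i$ and $z_j$ agree with probability $2^{-(n-1)}$, because each bit of the later window must match an earlier bit. So these suffixes of $z_0,\ldots,z_{\ell-1}$ are distinct with probability at least $1-\ell^22^{-n}\ge3/4$. All learners meet the conditions of Definition 4 with probability at least $9/10$. Assume both events. The error in Equation 2 is then at most $1/10$.

Suppose that the agent has shifted $j<\ell$ times. The learners for *shift* have seen $z_0,\ldots,z_{j-1}$, and only the first of these arrived outside $D$. Their set $D$ therefore consists of the shifts of these states, and it contains neither shift of $z_j$. Both shifts of $z_j$ thus have $V_t=2$. Whether or not $(z_j,\textit{shift})$ is known,
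$$V_t(z_j)\ge Q_t(z_j,\textit{shift})\ge\tfrac12\big(2-\tfrac1{10}\big)=0.95.$$
If *stay* were known and chosen, we would have $V_t(z_j)\le\frac14+\frac12\big(V_t(z_j)+\frac1{10}\big)$, that is, $V_t(z_j)\le0.6$. So the agent stays only when that action is unknown, which happens finitely often. It therefore shifts again, and by induction it shifts at least $\ell$ times. $\square$

## Conclusion

The efficiency of SLF-Rmax follows from approximate optimism and one inequality linking consecutive timesteps. The proof charges the agent for visits to unknown pairs and for changes of model, and the counterexample shows that the second charge cannot be dropped in general. Steps 1 to 3 use the factored structure only through Equation 2, so they apply to any model class with a comparable one-step error bound.
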